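\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fee}{\mathrm{fee}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\relint}{relint}

\title{Tracking Guarantees for Adaptive Liquidity via Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction market can adjust its liquidity by mixing several cost functions under weights chosen by an online learner. Nueve, Nguyen, Frongillo, and Waggoner proved that such a market tracks the best sequence of liquidity regimes, up to explicit distortion terms. We give a short proof of this guarantee with the same constants. Bayes' rule shows that the mixture differs from any one expert by the logarithm of a ratio of weights, and the inequality $\log x\le x-1$ completes the argument. Under the original burn-in assumptions, the regret bound improves from $O(\sqrt{T\log T})$ to a constant. The same identity also yields no-arbitrage, a smaller worst-case loss bound, and expressiveness for general families of experts.
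\end{abstract}

\section{Introduction and Related Work}

In a prediction market, the prices of outcome-contingent securities serve as a collective forecast \citep{hanson}. A cost-function market maker quotes these prices as the gradient of a convex potential \citep{acv}. The choice of potential settles a trade-off: a deep market is cheap to trade in, but its operator can lose more.

\citet{nueve} let an online learner make this choice. Their market combines $M$ cost functions, called experts, through a weighted log-sum-exp, and each round is scored by a hybrid of slippage and liability. Their main result is a tracking guarantee for the realized market (their Theorem~12), which gives $O(\sqrt{T\log T})$ regret under burn-in assumptions (their Corollary~2). The proof is elementary, but it passes through seven auxiliary statements (their Lemmas~2--4, Corollary~1, and Theorems~9--11). Each part of the signal has its own argument: convexity of log-sum-exp for slippage, Jensen's inequality and an exchange of maximum and sum for liability, and a Hessian computation for the weight update.

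We obtain the same three estimates at once. The weights that set prices are a Bayesian posterior, with the learner's weights as prior. Taking logarithms in this relation gives an exact formula for the gap between the mixture and any one expert. Each part of the signal then contains a single logarithm, which we bound by $\log x\le x-1$. The proof needs no auxiliary lemma or second derivative, and it does not invoke convexity of log-sum-exp or of the experts.

Our principal contribution is this proof of the tracking guarantee (Theorem~\ref{thm:main}, proved in full in Appendix~\ref{app:main}). We also show that the burn-in assumptions imply constant regret, even without the original hypotheses on the learner and on posterior drift. Finally, we shorten the verification of the market axioms. This removes the term $\frac1\beta\log M$ from the loss bound, and it removes the requirement in the expressiveness theorem that the experts be rescalings of one cost function.

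\paragraph{Related work.}
Markets whose depth responds to trading were studied by \citet{othman}, \citet{li}, and \citet{vpm}. The mechanism, fee, and signal considered here are all due to \citet{nueve}. Their work is discussed by \citet{chen} and \citet{cotton}, but we know of no other proof of their tracking guarantee. \citet{cotton} stresses that no-arbitrage is a condition on cost increments that does not require convexity, and we verify it in that form.

The identity we use is classical. In statistics it is the marginal likelihood identity of \citet{chib}. In online learning it is a standard step in the analysis of exponential weights and expert tracking \citep{herbster,cbl}; see \citet[Appendix~A]{mourtada} for an explicit instance. Closest in method is \citet{dymetman}, who derives the basic theory of exponential families from an averaged form of the identity. Our contribution is to apply it to the pricing weights of the market. We also borrow two standard arguments: the coercivity proof that a moment map is onto \citep[see][]{dymetman}, and the bound on total variation by shared mass.

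\section{Background: Cost-Function Markets and Their Mixtures}

\subsection{Expert Market Makers}

Let $\mathcal O$ be a finite set of outcomes with payoff vectors $\rho(o)\in\R^d$, and let $H$ be the convex hull of these vectors. A market with cost function $C$ and inventory $q$ sells the bundle $r$ for $C(q+r)-C(q)$. The excess of this charge over the linear price is the Bregman divergence
\[
D_C(q+r,q)=C(q+r)-C(q)-\nabla C(q)\cdot r .
\]
We use the following part of the standing assumption of \citet{nueve}.

\begin{assumption}[experts]\label{ass:cost}
Each of $C_1,\dots,C_M:\R^d\to\R$ is differentiable and has the form $C_k(q)=\sup_{x\in\relint H}\{q\cdot x-R_k(x)\}$, with $R_k$ real-valued on $\relint H$.
\end{assumption}

Each expert is therefore convex. Bounding $r\cdot x$ inside the supremum gives
\begin{equation}\label{eq:chord}
\min_o\rho(o)\cdot r\;\le\; C_k(q+r)-C_k(q)\;\le\;\max_o\rho(o)\cdot r .
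\end{equation}

\subsection{The Adaptive Mechanism}

Fix $\beta>0$. For $w$ in the probability simplex $\Delta_M$, let
\[
C^{\mix}(q;w)=\frac1\beta\log\sum_{k=1}^M w(k)e^{\beta C_k(q)} .
\]
Round $t$ begins with weights $w_t$, and we write $F_t=C^{\mix}(\cdot\,;w_t)$. By the chain rule, the prices are
\begin{equation}\label{eq:price}
\nabla F_t(q)=\sum_k\pi_t(k;q)\nabla C_k(q),
\qquad
\pi_t(k;q):=\frac{w_t(k)e^{\beta C_k(q)}}{e^{\beta F_t(q)}},
\end{equation}
where $\pi_t(\cdot\,;q)\in\Delta_M$. A trade $r_t$ moves the inventory to $q_t=q_{t-1}+r_t$, the learner chooses $w_{t+1}$, and the trader pays
\[
\Pay_t=F_{t+1}(q_t)-F_t(q_{t-1})+\fee_t,\qquad \fee_t\ge0 .
\]

\section{Comparing the Mixture to an Expert via Bayes' Rule}

The definition of $\pi_t$ is Bayes' rule with prior $w_t$ and likelihoods $e^{\beta C_k(q)}$. Its logarithm reads
\begin{equation}\label{eq:bayes}
F_t(q)=C_k(q)+\frac1\beta\log\frac{w_t(k)}{\pi_t(k;q)}
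\qquad\text{whenever } w_t(k)>0 .
\end{equation}
Subtracting the identities at two states cancels the prior:
\begin{equation}\label{eq:increment}
F_t(q')-F_t(q)=C_k(q')-C_k(q)+\frac1\beta\log\frac{\pi_t(k;q)}{\pi_t(k;q')} .
\end{equation}
The left-hand sides do not depend on $k$. We may therefore choose a $k$ for which the logarithm has the sign we want, or average over $k$ using the distribution in the denominator. The first option gives no-arbitrage and bounded loss, and the second gives the tracking guarantee.

\section{Market Axioms and Properties}\label{sec:axioms}

In this section only, the weights have full support and the fee is the switch budget of \citet{nueve},
\[
\fee_t=\Big[\sup_q\big(F_t(q)-F_{t+1}(q)\big)\Big]_+ .
\]
This is finite, being at most $\frac1\beta\log\max_k (w_t(k)/w_{t+1}(k))$. Appendix~\ref{app:axioms} contains the proofs. Section~\ref{sec:learning} does not depend on these results.

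\subsection{No-Arbitrage and Bounded Worst-Case Loss}

Let $B_k=\max_o\sup_q\{\rho(o)\cdot q-C_k(q)\}$, the constant that governs the loss of expert $k$.

\begin{theorem}[No-arbitrage and worst-case loss]\label{thm:safe}
Under Assumption~\ref{ass:cost}, every trade sequence satisfies $\sum_{t=1}^T\Pay_t\ge\min_o\rho(o)\cdot(q_T-q_0)$. Moreover, for every outcome $o$,
\[
\rho(o)\cdot(q_T-q_0)-\sum_{t=1}^T\Pay_t\;\le\;\max_kB_k+F_1(q_0)-\rho(o)\cdot q_0 .
\]
\end{theorem}

This contains Theorems~3 and~4 of \citet{nueve}. Their loss bound has an additional $\frac1\beta\log M$, which is thus not a real cost of mixing.

\subsection{Expressiveness}

\begin{theorem}[Expressiveness]\label{thm:express}
Under Assumption~\ref{ass:cost}, for every $t$ and every $x\in\relint H$ there is a state $q$ with $\nabla F_t(q)=x$.
\end{theorem}

In particular, prices come arbitrarily close to every point of $H$. Theorem~5 of \citet{nueve} is the case $C_k(q)=\eta_kC(q/\eta_k)$. Their remaining property, positive upside, follows by substituting its hypotheses into the trader's profit and inspecting a quadratic. We have no shorter argument for it and do not revisit it.

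\section{Tracking the Hybrid Objective}\label{sec:learning}

We now turn to the main theorem. The slippage and liability of expert $k$ are
\[
S_{k,t}=D_{C_k}(q_t,q_{t-1}),\qquad
L_k(q)=\max_o\rho(o)\cdot q-\big(C_k(q)-C_k(0)\big),
\]
and $L_{\mix,t}$ is defined like $L_k$ with $F_t$ in place of $C_k$. Fix $a,b>0$ and put $\bar S_t=\frac1M\sum_kS_{k,t}$. The hybrid signals of expert $k$ and of the realized market are
\begin{align*}
\Gamma_{k,t}&=a(S_{k,t}-\bar S_t)+bL_k(q_t),\\
\Gamma^\Phi_t&=a\big(D_{F_t}(q_t,q_{t-1})-\bar S_t\big)+bL_{\mix,t}(q_t)
+a\big(F_{t+1}(q_t)-F_t(q_t)\big)+a\,\fee_t .
\end{align*}
Fix a comparator sequence $j_1,\dots,j_T$ of experts with at most $J$ switches, and set
\[
\Reg_T=\sum_{t=1}^T\big(\Gamma^\Phi_t-\Gamma_{j_t,t}\big),\qquad
A=(J+1)\log M+J\log\frac{e(T-1)}{J},
\]
where the last term is zero if $J=0$.

Write $\pi_t=\pi_t(\cdot\,;q_t)$, $\pi_t^-=\pi_t(\cdot\,;q_{t-1})$, and $y_{k,t}=\nabla C_k(q_{t-1})\cdot r_t$. The symbols $S_t$, $y_t$, and $\Gamma_t$ denote vectors indexed by $k$. The guarantee involves three distortions, namely the mismatch, the drift, and the linearized weight update:
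\[
E^1_t=(\pi_t-w_t)\cdot S_t,\qquad
E^2_t=(\pi_t-\pi_t^-)\cdot y_t,\qquad
W_t=\nabla_wC^{\mix}(q_t;w_t)\cdot(w_{t+1}-w_t).
\]

\begin{assumption}[normalization]\label{ass:norm}
$C_k(0)=0$ for every $k$.
\end{assumption}

\citet{nueve} adopt this normalization in their Lemma~4, on which their tracking guarantee rests. They describe it as without loss of generality, but the guarantee can fail without it. Appendix~\ref{app:norm} gives an example, together with the correction term for unnormalized experts. Both assumptions are in force for the rest of this section.

\begin{theorem}[Tracking guarantee; Theorem~12 of \citealp{nueve}]\label{thm:main}
Suppose that the following hold.
\begin{enumerate}
\item[(i)] \textbf{Signals.} $|\Gamma_{k,t}|\le B$ for all $k$ and $t$.
\item[(ii)] \textbf{Learner.} The weights come from a learner which, on losses $\ell_{k,t}\in[0,U]$, guarantees $\sum_t(w_t\cdot\ell_t-\ell_{i_t,t})\le U\sqrt{2TA}$ for every sequence $(i_t)$ with at most $J$ switches. The losses here are the shifted signals $\Gamma_{k,t}+B$.
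\item[(iii)] \textbf{Updates and fees.} $a\sum_t[W_t]_+\le C_w$ and $a\sum_t\fee_t\le C_f$.
\end{enumerate}
Then
\[
\Reg_T\le 2B\sqrt{2TA}+a\sum_{t=1}^T|E^1_t|+a\sum_{t=1}^TE^2_t+C_w+C_f .
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, averages \eqref{eq:increment} under the pricing weights and \eqref{eq:bayes} under the learning weights. The mismatch $E^1_t$ appears because these two averages differ.

The learner's regret, the mismatch, and the drift have a common form: each compares the means of one vector under two distributions. A single estimate controls all three when these distributions concentrate on the comparator.

\begin{corollary}[Dominant regimes]\label{cor:dom}
Assume (i) and (iii). Suppose that $\|r_t\|\le R$ and $\|\nabla C_k(q)\|_*\le G$ for all $t,k,q$, where $\|\cdot\|_*$ is the dual norm. Suppose also that, outside a burn-in set $\mathcal B\subseteq\{1,\dots,T\}$,
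\[
w_t(j_t)\ge1-\varepsilon^-_t,\qquad \pi_t(j_t)\ge1-\varepsilon^\pi_t,\qquad
\sum_{t\notin\mathcal B}(\varepsilon^-_t+\varepsilon^\pi_t)\le C_{\mathrm{dom}} .
\]
Put $K=C_{\mathrm{dom}}+|\mathcal B|$.
\begin{enumerate}
\item[(a)] If (ii) holds and $a\sum_tE^2_t\le C_{\mathrm{drift}}$, then
\[
\Reg_T\le2B\sqrt{2TA}+2aGRK+C_{\mathrm{drift}}+C_w+C_f .
\]
\item[(b)] With neither of these two hypotheses,
\[
\Reg_T\le2\big(B+aGR(1+e^{2\beta GR})\big)K+C_w+C_f .
\]
\end{enumerate}
\end{corollary}

Part (a) gives Corollary~2 of \citet{nueve}, which absorbs $C_{\mathrm{drift}}$, $C_w$, and $C_f$ into a term $O(|\mathcal B|)$. The coefficient of $C_{\mathrm{dom}}$ drops from $4aGR$ to $2aGR$. Part (b) shows that, when these constants are fixed, dominance already forces a regret bound independent of $T$.

The slack discarded in the proof of Theorem~\ref{thm:main} can also be computed exactly. Keeping it controls the mismatch and drift without any dominance.

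\begin{corollary}[Regret without dominance]\label{cor:free}
Assume (i)--(iii), with $\|r_t\|\le R$ and $\|\nabla C_k(q)\|_*\le G$ for all $t,k,q$. Then
\[
\Reg_T\le2B\sqrt{2TA}+\frac a2\Big(1+\frac ab\Big)\beta G^2R^2\,T+C_w+C_f .
\]
\end{corollary}

The second term is $O(\sqrt T)$ when $\beta\le T^{-1/2}$.

\section{Conclusion}

The tracking guarantee for adaptive liquidity follows from Bayes' rule and one scalar inequality. The same identity shows that the mixture inherits no-arbitrage, bounded loss, and expressiveness from its experts.

As in the original analysis, the budgets $C_w$ and $C_f$ are hypotheses, and regret is measured in the hybrid signal only. Since dominance bounds the regret with no assumption on the learner, it would be useful to know which order flows lead a given learner to satisfy it.

\appendix

\section{Proofs from Section~\ref{sec:axioms}}\label{app:axioms}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
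The fee ensures $F_{t+1}(q_T)+\fee_t\ge F_t(q_T)$ for every $t$, so
\[
\sum_t\Pay_t=F_{T+1}(q_T)+\sum_t\fee_t-F_1(q_0)\ge F_1(q_T)-F_1(q_0).
\]
Since both posteriors sum to one, some $k$ has $\pi_1(k;q_0)\ge\pi_1(k;q_T)$. For this $k$, \eqref{eq:increment} and \eqref{eq:chord} give
\[
F_1(q_T)-F_1(q_0)\ge C_k(q_T)-C_k(q_0)\ge\min_o\rho(o)\cdot(q_T-q_0).
\]
Likewise, some $k$ has $w_1(k)\ge\pi_1(k;q_T)$. For that $k$, \eqref{eq:bayes} gives $F_1(q_T)\ge C_k(q_T)\ge\rho(o)\cdot q_T-B_k$, which yields the loss bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:express}]
It suffices to show that $f(q)=F_t(q)-x\cdot q$ attains its minimum. Let $V$ be the span of $H-x$. By \eqref{eq:chord}, a shift by $v\perp V$ adds $x\cdot v$ to every $C_k$, and hence leaves $f$ unchanged. So we need only minimize over $V$, and we may assume $V\ne\{0\}$. Choose a basis $(v_i)$ of $V$ with all $x\pm v_i\in\relint H$. By \eqref{eq:bayes} and Assumption~\ref{ass:cost},
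\[
f(q)\ge C_1(q)-x\cdot q+\tfrac1\beta\log w_t(1)
\ge\max_i|v_i\cdot q|-\max_{i,\pm}R_1(x\pm v_i)+\tfrac1\beta\log w_t(1).
\]
Thus the continuous function $f$ is coercive on $V$ and attains its minimum.
\end{proof}

\section{Proofs and Additional Results from Section~\ref{sec:learning}}

\subsection{The Tracking Guarantee}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $k$ in the common support of $w_t$, $\pi_t$, and $\pi_t^-$,
\begin{align}
D_{F_t}(q_t,q_{t-1})&=S_{k,t}+y_{k,t}-\pi_t^-\cdot y_t+\frac1\beta\log\frac{\pi_t^-(k)}{\pi_t(k)},\label{eq:slip}\\
L_{\mix,t}(q_t)&=L_k(q_t)+\frac1\beta\log\frac{\pi_t(k)}{w_t(k)},\label{eq:liab}\\
F_{t+1}(q_t)-F_t(q_t)&=\frac1\beta\log(1+\beta W_t).\label{eq:update}
\end{align}
The first line is \eqref{eq:increment} with $\nabla F_t(q_{t-1})\cdot r_t=\pi_t^-\cdot y_t$ subtracted from both sides. The second is \eqref{eq:bayes}, since $F_t(0)=C_k(0)=0$. The third holds because $Z(w)=\sum_kw(k)e^{\beta C_k(q_t)}$ is linear in $w$, so that $\beta W_t=Z(w_{t+1})/Z(w_t)-1$.

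Apply $\log x\le x-1$ in each line, then average \eqref{eq:slip} under $\pi_t$ and \eqref{eq:liab} under $w_t$. Both ratios have mean one, so the three left-hand sides are at most
\[
\pi_t\cdot S_t+E^2_t=w_t\cdot S_t+E^1_t+E^2_t,\qquad \sum_kw_t(k)L_k(q_t),\qquad W_t,
\]
respectively. By the definition of the signals,
\begin{equation}\label{eq:round}
\Gamma^\Phi_t-\Gamma_{j_t,t}\le\big(w_t\cdot\Gamma_t-\Gamma_{j_t,t}\big)+a\big(E^1_t+E^2_t+W_t+\fee_t\big).
\end{equation}
Now sum over $t$. The first bracket is unchanged when the signals are shifted into $[0,2B]$, so (ii) bounds its sum by $2B\sqrt{2TA}$. By (iii), the last two terms contribute at most $C_w+C_f$.
\end{proof}

\subsection{Regret with and without Dominance}

In both corollaries, $|y_{k,t}|\le GR$ and $|C_k(q_t)-C_k(q_{t-1})|\le GR$. With convexity of $C_k$, this gives $0\le S_{k,t}\le2GR$.

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
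Suppose $u,v\in\Delta_M$ both put mass at least $1-\delta$ on an index $j$, and the entries of $x$ lie in an interval of length $\lambda$. Cancelling the shared mass at $j$ leaves two nonnegative vectors of equal total mass, at most $\delta$. Hence
\begin{equation}\label{eq:overlap}
|(u-v)\cdot x|\le\lambda\delta .
\end{equation}
Let $\delta_t=1-\min\{w_t(j_t),\pi_t(j_t)\}$, so that $\sum_t\delta_t\le K$. By \eqref{eq:overlap}, $|E^1_t|\le2GR\delta_t$, and (a) follows from Theorem~\ref{thm:main}.

For (b), \eqref{eq:price} shows that $F_t$ is also $G$-Lipschitz, so \eqref{eq:increment} gives $\pi_t^-(k)\le e^{2\beta GR}\pi_t(k)$. Summing over $k\ne j_t$ yields $1-\pi_t^-(j_t)\le e^{2\beta GR}\delta_t$. Two more uses of \eqref{eq:overlap}, the second with $v$ the point mass at $j_t$, give
\[
|E^2_t|\le2GRe^{2\beta GR}\delta_t,\qquad w_t\cdot\Gamma_t-\Gamma_{j_t,t}\le2B\delta_t .
\]
Insert the three bounds into \eqref{eq:round}, whose derivation did not use (ii), and sum over $t$.
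\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Write $\KL(u\|v)=\sum_ku(k)\log(u(k)/v(k))$. Averaging \eqref{eq:slip} and \eqref{eq:liab} as before, but keeping the logarithms, gives the exact decomposition
\[
\Gamma^\Phi_t=w_t\cdot\Gamma_t
+\Big[aE^1_t-\frac b\beta\KL(w_t\|\pi_t)\Big]
+\Big[aE^2_t-\frac a\beta\KL(\pi_t\|\pi_t^-)\Big]
+\frac a\beta\log(1+\beta W_t)+a\,\fee_t .
\]
Since $|S_{k,t}-GR|\le GR$ and $|y_{k,t}|\le GR$, we have $E^1_t\le GR\|\pi_t-w_t\|_1$ and $E^2_t\le GR\|\pi_t-\pi^-_t\|_1$. Pinsker's inequality states that $\KL(u\|v)\ge\frac12\|u-v\|_1^2$ for $u,v\in\Delta_M$ \citep[Lemma~11.6.1]{cover}. Each bracket is therefore at most
\[
\max_{\tau\ge0}\Big(aGR\,\tau-\frac{c\,\tau^2}{2\beta}\Big)=\frac{a^2\beta G^2R^2}{2c},
\]
with $c=b$ for the first and $c=a$ for the second. Bound $\log(1+\beta W_t)$ by $\beta W_t$ and sum over $t$ using (ii) and (iii).
\end{proof}

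\subsection{The Role of Normalization}\label{app:norm}

Without Assumption~\ref{ass:norm}, the right-hand side of \eqref{eq:liab} gains $F_t(0)-C_k(0)$ and nothing else changes. Theorem~\ref{thm:main} then holds with the additional term
\[
b\sum_{t=1}^T\Big(F_t(0)-\sum_kw_t(k)C_k(0)\Big),
\]
which vanishes when the values $C_k(0)$ agree. Some correction is necessary.

\begin{proposition}[Normalization cannot be omitted]
There are experts satisfying Assumption~\ref{ass:cost}, and a run of the market satisfying (i)--(iii), for which the uncorrected bound of Theorem~\ref{thm:main} fails.
\end{proposition}

\begin{proof}
Take two outcomes with payoffs $(1,0)$ and $(0,1)$. For $k=1,2$, consider the logarithmic market scoring rule $\tilde C_k(u,v)=k\log\big((e^{u/k}+e^{v/k})/2\big)$, and set $C_1=\tilde C_1$ and $C_2=\tilde C_2+\kappa$. Let $q_t=(1,0)$ for all $t\ge0$, and take $b=B=1$, $J=0$, and $j_t=1$. All trades are zero, so $E^1_t=E^2_t=0$. The signals are the liabilities $L_1\approx0.380$ and $L_2\approx0.438$, whatever the values of $a$ and $\kappa$.

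Use exponential weights with a uniform prior and a tuned rate. Its regret on losses in $[0,U]$ is at most $U\sqrt{(T/2)\log M}$ \citep[Theorem~2.2]{cbl}, so (ii) holds. The weights are positive and independent of $a$ and $\kappa$. Charge the fee of Section~\ref{sec:axioms}, and take equality in (iii).

Choose $T$ with $T(L_2-L_1)>2\sqrt{2T\log2}$. As $\kappa\to\infty$, we have $F_t(q)-F_t(0)\to\tilde C_2(q)$, and so $L_{\mix,t}(q_t)\to L_2$. We may therefore fix $\kappa$ with
\[
\sum_{t=1}^T\big(L_{\mix,t}(q_t)-L_1\big)>2\sqrt{2T\log2}=2B\sqrt{2TA}.
\]
All remaining terms on both sides of the claimed bound are fixed finite multiples of $a$. The bound thus fails for sufficiently small $a>0$.
\end{proof}

\end{document}
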